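\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Gaussian Fluctuation for Local Correlations in CUE]{A Short Proof of Gaussian Fluctuation for Smoothed Local Correlations in CUE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Soshnikov's central limit theorem for the sums
$$\sum_{j_1,\ldots,j_{n+1}} f\big(N(\theta_{j_2}-\theta_{j_1}),\ldots,N(\theta_{j_{n+1}}-\theta_{j_1})\big),$$
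where the $\theta_j$ are the eigenangles of an $N\times N$ Haar unitary matrix, differences are taken on the circle, and $f$ is real, smooth and compactly supported. The explicit asymptotics of the mean and the variance are included. The combinatorial analysis of higher moments is replaced by one induction, which shows that every cumulant of the sum is $O(N)$.
\end{abstract}

\maketitle

\section{Introduction and Formulation of the Main Result.}

The eigenangles $\theta_1,\ldots,\theta_N\in\R/2\pi\Z$ of a Haar distributed $N\times N$ unitary matrix $U$ have the density
\begin{equation}\label{cue}
\frac{1}{(2\pi)^N N!}\prod_{1\le a<b\le N}\big|e^{i\theta_a}-e^{i\theta_b}\big|^2 .
\end{equation}
This is Dyson's Circular Unitary Ensemble (CUE) \cite{Dyson}. For a real function $f\in C_c^\infty(\R^n)$, $n\ge1$, we consider
\begin{equation}\label{stat}
S_N(f)=\sum_{1\le j_1,\ldots,j_{n+1}\le N} f\big(N(\theta_{j_2}-\theta_{j_1})_c,\ldots,N(\theta_{j_{n+1}}-\theta_{j_1})_c\big),
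\end{equation}
where $(x)_c$ is the representative of $x$ modulo $2\pi$ in $[-\pi,\pi)$.

Sums of this type over the zeros of the Riemann zeta function were studied by Montgomery \cite{Mont} for $n=1$ and by Rudnick and Sarnak \cite{RS} for all $n$. Under the Riemann Hypothesis and a restriction on the Fourier support of the test function, their leading asymptotics are governed by the CUE correlation functions. For the CUE itself one can also describe the fluctuation. Aguirre, Soshnikov and Sumpter \cite{ASS} proved that it is Gaussian for $n=1$ and even $f$; see \cite{SW} for non-smooth pair statistics. Soshnikov \cite[Theorem 1.3]{S22} then treated every $n$ and symmetric $f$. The purpose of this note is to simplify the proof of that theorem.

The statement requires some notation. Let $\hat f(t)=(2\pi)^{-n/2}\int_{\R^n}f(x)e^{-it\cdot x}dx$. For a vector $t$ and a set of indices $B$, put $t_B=(t_j:j\in B)$ and $t(B)=\sum_{j\in B}t_j$. On the hyperplane $t_1+\dots+t_p=0$ define
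\begin{equation}\label{cp}
c_p(t)=\sum_{(B_1,\ldots,B_r)}\frac{(-1)^{r-1}}{r}\Big(1-\diam\big\{t(B_1\cup\dots\cup B_q):1\le q\le r\big\}\Big)_+ ,
\end{equation}
where the sum is over ordered partitions of $\{1,\ldots,p\}$ into any number $r$ of non-empty blocks. Each $c_p$ is bounded and Lipschitz. For example, $c_1(0)=1$ and $c_2(t,-t)=\min(|t|,1)$.

Call $R_1=\{1,\ldots,n+1\}$ and $R_2=\{n+2,\ldots,2n+2\}$ the \emph{rows}. Let $\Pi_1$ be the set of all partitions of $R_1$, and $\Pi_2$ the set of partitions of $R_1\cup R_2$ in which some block meets both rows. For $m\in\{1,2\}$ and $\tau\in\Pi_m$ put
\begin{gather*}
L_\tau=\big\{t\in\R^{m(n+1)}:\ t(R_j)=0\ \text{ for } j\le m,\ \ t(B)=0\ \text{ for } B\in\tau\big\},\\
F_\tau(t)=\prod_{j=1}^m\hat f(t^{(j)})\prod_{B\in\tau}c_{|B|}(t_B),\qquad t\in L_\tau,
\end{gather*}
where $t^{(1)}=(t_1,\ldots,t_n)$ and $t^{(2)}=(t_{n+2},\ldots,t_{2n+1})$. Let $\lambda$ be the Lebesgue measure on $L_\tau$ for which the lattice of integer points of $L_\tau$ has covolume one (the unit mass if $L_\tau=\{0\}$). Finally, set
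\begin{equation}\label{constants}
\mathcal M(f)=\frac1{(2\pi)^{n/2}}\sum_{\tau\in\Pi_1}\int_{L_\tau}F_\tau\,d\lambda,
\qquad
\sigma^2(f)=\frac1{(2\pi)^{n}}\sum_{\tau\in\Pi_2}\int_{L_\tau}F_\tau\,d\lambda .
\end{equation}

\begin{thm}\label{main}
Let $n\ge1$, let $f\in C_c^\infty(\R^n)$ be real-valued, and let $(\theta_1,\ldots,\theta_N)$ have the density \eqref{cue}. Then, as $N\to\infty$,
\begin{equation}\label{meanvar}
\E S_N(f)=\mathcal M(f)N+O(1),\qquad \Var S_N(f)=\sigma^2(f)N+O(1),
\end{equation}
and for each fixed $m$ the $m$-th cumulant of $S_N(f)$ is $O(N)$. The random variable $(S_N(f)-\E S_N(f))N^{-1/2}$ converges to $N(0,\sigma^2(f))$ in distribution and with all moments.
\end{thm}

We do not assume that $f$ is symmetric or that $\sigma^2(f)>0$; as usual, $N(0,0)$ is the unit mass at $0$. Remark \ref{compare} matches \eqref{constants} with the formulas printed in \cite{S22}.

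The proof in \cite{S22} writes the $m$-th centered moment as a sum over partitions of $m(n+1)$ indices. It determines which partitions survive the centering, sorts them into optimal and sub-optimal ones, computes the rank of a linear system attached to each, and resums the leading terms. Related limit theorems for stationary fields and for other determinantal processes are proved by expanding cumulants over connected partitions or diagrams, which are then estimated \cite{ALS,BL,FGY,Wu}. A different route, for a fixed determinantal process in growing windows and under a lower bound on the variance, combines negative association, mixing estimates and Stein's method \cite{PDL}.

Our argument expands nothing beyond the variance. The statistic $S_N(f)$ is a weighted sum of products of the traces $\Tr U^k$, with weights of size $1/N$ spread over about $N$ values of each $k$. We detach one trace at a time by the product rule for cumulants. Each resulting term is either a single cumulant, which is merely averaged over $k$, or a product of two cumulants. In a product, rotation invariance leaves only one value of $k$, and the weight $1/N$ cancels the extra factor of $N$. So the bound $O(N)$ reproduces itself.

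The ingredients are known. Lemma \ref{traces} is due to Soshnikov \cite{S00} (see also \cite[Section 5]{ASS}), and Lemma \ref{product} is the simplest case of the Leonov--Shiryaev formula \cite{LS}. We prove both. The Fourier expansion \eqref{fourier} and the Riemann sums of Section 3 follow \cite{S22}. The general principle that cumulant bounds pass from a family of random variables to polynomials in them appears in \cite[Section 2.9]{Br} and \cite[Section 5]{Fe}, and inductive cumulant estimates are used in \cite{LMN}. The contribution of this note is the induction in Lemma \ref{key}, which takes the place of the combinatorics in \cite[Section 4]{S22}.

Section 2 contains the two facts about cumulants that we need. The asymptotics \eqref{meanvar} are derived in Section 3, and the proof of Theorem \ref{main} is completed in Section 4. Constants in $O(\cdot)$ may depend on $n$, $f$ and the order of the cumulant, but not on $N$.

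\section{Preliminary Facts.}

Write $T_k=\Tr U^k=\sum_{a=1}^Ne^{ik\theta_a}$ for $k\in\Z$. From now on $N$ is so large that $f(N\,\cdot)$ is supported in $(-\pi,\pi)^n$. Expanding this function in a Fourier series and summing over $j_1,\ldots,j_{n+1}$ gives the uniformly convergent series
\begin{equation}\label{fourier}
S_N(f)=\frac1{(2\pi)^{n/2}N^n}\sum_{k\in\Z^n}\hat f(k/N)\,T_{k_1}\cdots T_{k_n}T_{-k_1-\dots-k_n}.
\end{equation}

The joint cumulant $\kappa(X_1,\ldots,X_p)$ of bounded complex random variables is the coefficient of $z_1\cdots z_p$ in the Taylor series of $\log\E\exp(\sum_j z_jX_j)$ at $0$. It is symmetric and multilinear. It is a polynomial in the joint moments, so it commutes with uniformly convergent sums in each argument. Exponentiating the series gives
\begin{equation}\label{momcum}
\E[X_1\cdots X_p]=\sum_\tau\prod_{B\in\tau}\kappa(X_B),
\end{equation}
with $\tau$ running over the partitions of $\{1,\ldots,p\}$. We write $\kappa_m(X)=\kappa(X,\ldots,X)$, with $m$ arguments.

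Say that a bounded function $X$ of the eigenangles has \emph{frequency} $s\in\Z$ if adding $\alpha$ to all the angles multiplies $X$ by $e^{is\alpha}$. For instance, $T_k$ has frequency $k$. Suppose that $X_1,\ldots,X_p$ have frequencies $s_1,\ldots,s_p$. Since \eqref{cue} is rotation invariant, their joint cumulant is unchanged on multiplication by $e^{i(s_1+\dots+s_p)\alpha}$, for every $\alpha$. Hence
\begin{equation}\label{rotation}
\kappa(X_1,\ldots,X_p)=0\quad\text{unless}\quad s_1+\dots+s_p=0 .
\end{equation}

\begin{lemma}\label{traces}
If $k\in\Z^p$ and $k_1+\dots+k_p=0$, then $\kappa(T_{k_1},\ldots,T_{k_p})=Nc_p(k/N)$. In particular, by \eqref{rotation}, there is a constant $C_p$ depending only on $p$ such that
\begin{equation}\label{base}
|\kappa(T_{k_1},\ldots,T_{k_p})|\le C_pN\qquad\text{for all } k\in\Z^p .
\end{equation}
\end{lemma}

\begin{proof}
The product in \eqref{cue} is the squared modulus of the Vandermonde determinant. Expanding this determinant and its conjugate and integrating term by term gives Heine's identity
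$$\E\prod_{a=1}^N\varphi(\theta_a)=\det\big(\varphi_{a-b}\big)_{a,b=1}^N,$$
where $\varphi_s$ are the Fourier coefficients of a continuous function $\varphi$ on the circle. Take $\varphi(\theta)=\exp(\sum_jz_je^{ik_j\theta})$. We need the coefficient of $z_1\cdots z_p$ in the logarithm of the determinant, so we may discard every term divisible by some $z_j^2$. Then $\varphi$ becomes $\prod_j(1+z_je^{ik_j\theta})$, and the matrix becomes $I+V$, where
$$V=\sum_{\emptyset\ne B\subset\{1,\ldots,p\}}\Big(\prod_{j\in B}z_j\Big)V_{k(B)},\qquad V_s=\big(\mathbf 1_{a-b=s}\big)_{a,b=1}^N .$$
From $\log\det(I+V)=\sum_{r\ge1}\frac{(-1)^{r-1}}r\Tr V^r$ we get
$$\kappa(T_{k_1},\ldots,T_{k_p})=\sum_{(B_1,\ldots,B_r)}\frac{(-1)^{r-1}}r\Tr\big(V_{k(B_1)}\cdots V_{k(B_r)}\big),$$
with the same range of summation as in \eqref{cp}. The last trace counts the integers $a$ such that $1\le a-k(B_1\cup\dots\cup B_q)\le N$ for all $q=1,\ldots,r$. Their number is $(N-\diam\{k(B_1\cup\dots\cup B_q):1\le q\le r\})_+$.
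\end{proof}

\begin{lemma}\label{product}
For bounded random variables $X,Y,Z_1,\ldots,Z_r$, $r\ge0$,
\begin{equation}\label{rule}
\kappa(XY,Z_1,\ldots,Z_r)=\kappa(X,Y,Z_1,\ldots,Z_r)+\sum_{I\subset\{1,\ldots,r\}}\kappa(X,Z_I)\,\kappa(Y,Z_{I^c}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda=\log\E e^{uX+vY+z\cdot Z}$ for small $u,v,z$. At $u=v=0$,
$$\partial_u\log\E e^{uXY+z\cdot Z}=\frac{\E[XYe^{z\cdot Z}]}{\E e^{z\cdot Z}}=\partial_u\partial_v\Lambda+\partial_u\Lambda\cdot\partial_v\Lambda .$$
Compare the coefficients of $z_1\cdots z_r$ on the two sides.
\end{proof}

\section{Expectation and Variance.}

\begin{lemma}\label{low}
The asymptotics \eqref{meanvar} hold.
\end{lemma}

\begin{proof}
We treat the expectation ($m=1$) and the variance ($m=2$) together. Insert \eqref{fourier}, and expand the moments of the traces by \eqref{momcum}. When $m=2$, subtracting $(\E S_N(f))^2$ removes exactly the partitions in which no block meets both rows. By \eqref{rotation} and Lemma \ref{traces},
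\begin{equation}\label{lowsum}
\kappa_m(S_N(f))=\frac1{(2\pi)^{mn/2}}\sum_{\tau\in\Pi_m}N^{|\tau|-mn}\sum_{k\in L_\tau\cap\Z^{m(n+1)}}F_\tau(k/N),\qquad m=1,2 .
\end{equation}

Fix $\tau\in\Pi_m$ and a block $B_0$ that meets each of the $m$ rows. Mark one index of $B_0$ in each row, and one index in each of the other blocks. This leaves $d=mn+1-|\tau|$ unmarked indices, and the corresponding coordinates of $t\in L_\tau$ can be chosen freely. Indeed, the equations $t(B)=0$, $B\ne B_0$, determine the marked coordinates outside $B_0$. The equations $t(R_j)=0$ then determine the marked coordinates in $B_0$, and $t(B_0)=0$ follows from the other equations. The marked coordinates are integer combinations of the unmarked ones. So we may identify $L_\tau$ with $\R^d$, its integer points with $\Z^d$, and $\lambda$ with $dt$.

The term of $\tau$ in \eqref{lowsum} is now $N\cdot N^{-d}\sum_{k\in\Z^d}F_\tau(k/N)$. The linear map $t\mapsto(t^{(j)})_{j\le m}$ is injective on $L_\tau$, so $F_\tau$ is a Schwartz function times a bounded Lipschitz function. Therefore
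$$|F_\tau(t)-F_\tau(k/N)|\le CN^{-1}(1+|t|)^{-d-1}\qquad\text{for } t\in k/N+[0,1/N)^d,$$
with $C$ independent of $k$ and $N$. Integrating over these cubes gives
$$N^{-d}\sum_{k\in\Z^d}F_\tau(k/N)=\int_{L_\tau}F_\tau\,d\lambda+O(1/N),$$
with no error if $d=0$. Summation over $\tau$ proves the lemma.
\end{proof}

\begin{remark}\label{compare}
We compare the notation with that of \cite{S22}; nothing below depends on this remark. For $p>1$ the coefficients $(-1)^{r-1}/r$ in \eqref{cp} add up to zero, since their sum is the coefficient of $z_1\cdots z_p$ in $\log\prod_j(1+z_j)$. So $(1-x)_+$ may be replaced there by $-\min(1,x)$, which gives the function $c_p$ of \cite[Lemma 2.5]{S22}. As we have just seen, $\lambda$ is the product of the differentials of the free coordinates. Thus $\sigma^2(f)$ is the constant of \cite[Lemma 3.4]{S22}, once two misprints there are corrected: $f$ should be $\hat f$, and the product sign before the integral should be deleted.

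In \cite[Lemma 3.1]{S22} the terms of $\mathcal M(f)$ are grouped by block sizes; the number of blocks there should run up to $n+1$. This grouping is valid when $f(x_1-x_0,\ldots,x_n-x_0)$ is symmetric in all of $x_0,\ldots,x_n$, as in \cite{RS}, because $\hat f(t^{(1)})$ is then symmetric in $t_1,\ldots,t_{n+1}$ on the hyperplane $t(R_1)=0$. Any $f$ can be brought to this form by averaging over permutations of $x_0,\ldots,x_n$, which does not change $S_N(f)$ for large $N$.
\end{remark}

\section{Proof of the Main Result}

Introduce the weight $w(k)=N/(N^2+k^2)$. It satisfies
\begin{equation}\label{weight}
0<w(k)\le\frac1N,\qquad \sum_{k\in\Z}w(k)\le\frac1N+\int_\R w(x)\,dx=\frac1N+\pi<5 .
\end{equation}

\begin{definition}
For integers $d\ge0$ and $s$, let $\A(d,s)$ be the set of random variables
$$X=\sum_{k\in\Z^d}a(k)\,w(k_1)\cdots w(k_d)\;T_{k_1}\cdots T_{k_d}\,T_{s-k_1-\dots-k_d}$$
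with non-random coefficients $|a(k)|\le1$. For $d=0$ this means $X=aT_s$ with $|a|\le1$. We call $d$ the \emph{depth}.
\end{definition}

Since $|T_k|\le N$, the series converges uniformly and $|X|\le5^dN^{d+1}$. Clearly $X$ has frequency $s$. If $d\ge1$, summing first over $k_2,\ldots,k_d$ shows that
\begin{equation}\label{peel}
X=\sum_{k\in\Z}w(k)\,T_kY_k\qquad\text{with}\quad Y_k\in\A(d-1,s-k).
\end{equation}

\begin{lemma}\label{key}
For all $m\ge1$ and $D\ge0$ there is a constant $C(m,D)$, independent of $N$ and of the frequencies, such that
$$|\kappa(X_1,\ldots,X_m)|\le C(m,D)\,N$$
whenever $X_j\in\A(d_j,s_j)$ and $d_1+\dots+d_m\le D$.
\end{lemma}

\begin{proof}
We use induction on $D$, for all $m$ at once. If all the depths are zero, the bound is \eqref{base}. Otherwise we may assume by symmetry that $d_1\ge1$. Write $X_1$ in the form \eqref{peel} and apply \eqref{rule} to each product $T_kY_k$:
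\begin{align*}
\kappa(X_1,\ldots,X_m)={}&\sum_{k\in\Z}w(k)\,\kappa(T_k,Y_k,X_2,\ldots,X_m)\\
&+\sum_{I\subset\{2,\ldots,m\}}\ \sum_{k\in\Z}w(k)\,\kappa(T_k,X_I)\,\kappa(Y_k,X_{I^c}).
\end{align*}
Here $T_k\in\A(0,k)$ and $Y_k\in\A(d_1-1,s_1-k)$. So every cumulant on the right has at most $m+1$ arguments, of total depth at most $D-1$. By the induction hypothesis its modulus is at most $CN$, where $C=\max_{p\le m+1}C(p,D-1)$.

By \eqref{weight}, the first sum has modulus at most $5CN$. In the second sum fix $I$. By \eqref{rotation}, the factor $\kappa(T_k,X_I)$ vanishes unless $k=-\sum_{j\in I}s_j$. The sum over $k$ therefore reduces to one term, of modulus at most $N^{-1}(CN)^2=C^2N$. Altogether,
$$|\kappa(X_1,\ldots,X_m)|\le\big(5C+2^{m-1}C^2\big)N. \qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\hat f$ is a Schwartz function, there is $K>0$ such that
$$(2\pi)^{-n/2}|\hat f(t)|\le K\prod_{j=1}^n(1+t_j^2)^{-1}\qquad\text{for all } t\in\R^n .$$
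The coefficients in \eqref{fourier} are then bounded by $Kw(k_1)\cdots w(k_n)$, that is, $S_N(f)/K\in\A(n,0)$. Lemma \ref{key} gives
$$|\kappa_m(S_N(f))|\le K^mC(m,mn)\,N\qquad\text{for every } m\ge1 .$$

Put $W_N=(S_N(f)-\E S_N(f))N^{-1/2}$. Its first cumulant is zero, and its second tends to $\sigma^2(f)$ by Lemma \ref{low}. For $m\ge3$,
$$\kappa_m(W_N)=N^{-m/2}\kappa_m(S_N(f))=O(N^{1-m/2})\to0 .$$
By \eqref{momcum}, all moments of $W_N$ converge to those of $N(0,\sigma^2(f))$. This law is determined by its moments, so $W_N$ converges to it in distribution \cite[Section 30]{Bil}. Together with Lemma \ref{low}, this proves the theorem.
\end{proof}

\end{document}
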